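# The value of sequential sampling for high-confidence optimization of noise-free Matérn processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process is evaluated without noise at $n$ points, and one point is then reported as the maximizer. We study the probability of missing the maximum by more than a fixed tolerance, and ask how much faster it vanishes when the design is chosen sequentially instead of in advance. For a Matérn process on $[0,1]^d$ with known parameters and smoothness $\nu$, we prove that the optimal static and sequential error exponents agree as $n\to\infty$ if and only if $d=1$ and $\nu\le 1/2$. For fixed $\nu$, their ratio tends to exactly 2 when $n\to\infty$ and then $d\to\infty$. Consequently, in the high-confidence limit, the best static design needs $2^{(1+o(1))d/(2\nu)}$ times as many evaluations as the best sequential one. One round of feedback achieves the whole gain, and a second batch of four points already gives a gain exponential in $d$. The same conclusions hold for deterministic worst-case optimization on the unit ball of the reproducing kernel Hilbert space, in the limit of small error.

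## 1 Introduction

Let $\{f(x)\}_{x\in D}$ be a centered Gaussian process with continuous paths on $D=[0,1]^d$. We may evaluate $f$, without noise, at $n$ *design points*, after which we must report a point $z\in D$ as the maximizer. For a fixed tolerance $\delta>0$, the probability of false selection is

$$P\Big(\max_{x\in D}f(x)-f(z)>\delta\Big). \tag{1}$$

A procedure is *static* if its design is fixed in advance, and *sequential* if each design point may depend on the earlier observations. In both cases $z$ can be any function of the data. We denote by $\pi_n^{\rm st}$ and $\pi_n^{\rm seq}$ the infima of (1) over the two classes.

This is the usual model for optimizing an expensive computer experiment (Jones et al., 1998). Static designs, such as the space-filling designs of Johnson et al. (1990), can be run entirely in parallel, so it matters how much is lost by using them.

Our starting point is the work of Li & Ryzhov (2022), who brought the large deviations approach of Glynn & Juneja (2004) to Gaussian process regression. They bounded the probability of falsely ordering two points, under a static design, in terms of the mesh norm. They left two questions open: whether exact large deviations laws hold in general, and how to compare design strategies, which the mesh norm can hardly tell apart. We answer the first for the optimal value of (1), and use the answer to compare the best static strategy with the best sequential one.

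Our main results concern the Matérn process with known parameters and smoothness $\nu>0$. Let $\Gamma_n=\log\pi_n^{\rm seq}/\log\pi_n^{\rm st}$ be the ratio of the optimal exponents. We prove that

$$\lim_{n\to\infty}\Gamma_n=1\ \text{ if } d=1 \text{ and } \nu\le\tfrac12,\qquad \liminf_{n\to\infty}\Gamma_n>1\ \text{ otherwise}, \tag{2}$$

and that, for every fixed $\nu$,

$$\lim_{d\to\infty}\limsup_{n\to\infty}|\Gamma_n-2|=0. \tag{3}$$

Both exponents grow like $n^{2\nu/d}$, so a factor of 2 is very costly to make up by further sampling. If $N^{\rm st}(\eta)$ and $N^{\rm seq}(\eta)$ are the budgets needed to bring (1) down to $\eta$, then

$$\liminf_{\eta\to0}\frac{N^{\rm st}(\eta)}{N^{\rm seq}(\eta)}=2^{(1+o(1))\frac{d}{2\nu}}\qquad\text{as } d\to\infty, \tag{4}$$

and the same holds for the limit superior. The sequential exponent is attained with only two batches of evaluations.

The gain arises because the kriging interpolant can rise above all of the observations. A static procedure must then either ignore the predicted peak or report a point that it has never evaluated. In the second case it is exposed to two prediction errors, one at the reported point and one at the true maximizer. A small second batch removes the first error. The exceptional case in (2) is the one in which the interpolant obeys a maximum principle. In high dimension, by contrast, large overshoots cost almost nothing on the large deviations scale, whatever the design.

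The closest earlier results belong to worst-case complexity. On a convex symmetric class of functions, adaptation improves the optimization error by at most a factor of 2, up to one extra evaluation (Wasilkowski, 1984; Novak, 1988). On Lipschitz classes it gives no improvement at all (Sukharev, 1971). For the Matérn reproducing kernel Hilbert space (RKHS), Bull (2011) showed that a static design attains the optimal order $n^{-\nu/d}$. Such results are often read as saying that worst-case analysis cannot justify adaptive optimization; see, e.g., Calvin et al. (2017). We show that (2)–(4) have exact analogs on the unit ball of this RKHS. For other problems, small gains from adaptation were found by Kon & Novak (1990), and large gains are known for randomized algorithms (see Krieg et al., 2025).

A different line of work shows that sequential methods converge very quickly on typical sample paths, or in mean (de Freitas et al., 2012; Calvin et al., 2017; Grill et al., 2018). These results do not identify the exponent of (1), which is determined by rare paths. Wang et al. (2020) bound the uniform error of kriging, but do not study selection. Recent complexity results for continuous domains treat certified Lipschitz optimization (Zhao, 2026) and noisy kernel models up to logarithmic factors (Zheng et al., 2026). Static and adaptive exponents for finitely many noisy alternatives are compared by Degenne (2023) and Li & Wan (2026). We know of no earlier result of the form (2), (3) or (4).

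Section 2 sets up the problem and collects tools. Section 3 proves (3), and Section 4 proves (2). Section 5 derives (4) and the worst-case results. The passage from deterministic estimates to probabilities does not need the Matérn structure, so it is postponed to Section 6. Section 7 concludes.

## 2 Selection procedures and approximation theory

Section 2.1 introduces the two deterministic quantities that govern (1). Section 2.2 describes the Matérn model and states the results from approximation theory that we use.

### 2.1 Definitions and assumptions

Let $k$ be the covariance of $f$, and let $\mathcal H$ be its RKHS, with norm $\|\cdot\|$. For a finite design $X\subset D$, let $\mathcal H_X$ be the span of $\{k(\cdot,x):x\in X\}$. Its orthogonal complement $\mathcal H_X^0$ consists of the elements that vanish on $X$. The kriging interpolant of a function $u$ is $\hat u_X=K(\cdot,X)K(X,X)^+u(X)$, where $K$ denotes the usual kernel matrices. On $\mathcal H$, this is the orthogonal projection onto $\mathcal H_X$.

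The residual $f-\hat f_X$ is independent of $\hat f_X$, and its covariance $P_X(x,y)$ is the reproducing kernel of $\mathcal H_X^0$. Thus the posterior is Gaussian with mean $\hat f_X$ and covariance $P_X$. The same posterior is obtained when $X$ is chosen sequentially (Bect et al., 2019).

Write $R(u,z)=\max_Du-u(z)$, and define

$$\sigma(X)=\max_{x\in D}P_X(x,x)^{1/2}=\sup\{u(x):x\in D,\ u\in\mathcal H_X^0,\ \|u\|\le1\},$$

$$r(X)=\sup_{\|\psi\|\le1}\ \min_{z\in D}\ \sup\{R(u,z):\|u\|\le1,\ u=\psi\text{ on }X\}.$$

The second quantity is the smallest worst-case optimization error on the unit ball that can be achieved from values on $X$. Let $\sigma_n$ and $r_n$ be the infima over designs with at most $n$ points. Reporting a maximizer of the interpolant shows that

$$r(X)\le\sup\{u(x)-u(y):x,y\in D,\ u\in\mathcal H_X^0,\ \|u\|\le1\}. \tag{5}$$

Taking $\psi=0$ and functions that vanish on $X\cup\{z\}$ gives a lower bound. We thus recover the classical inequalities

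$$\sigma_{n+1}\le r_n\le2\sigma_n. \tag{6}$$

Procedures may be randomized, although this does not change the infimum of (1). We also let $\pi_n^{(m)}$ be the infimum of (1) over *two-batch* procedures. These evaluate $n-m$ fixed points, choose $m$ more points all at once, and report the best point evaluated.

### 2.2 Tools from approximation theory

From here through Section 5, unless stated otherwise, $D=[0,1]^d$ and

$$k(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega,\qquad S(\omega)=b\,(a^2+|\omega|^2)^{-s},\qquad s=\nu+\frac d2,$$

with $a,b,\nu>0$. We take $\mathcal H$ to be the RKHS on all of $\mathbb R^d$, which does not change $\sigma(X)$ or $r(X)$. It is the Sobolev space $H^s(\mathbb R^d)$, and its elements can be written as

$$u(x)=\int\tilde u(\omega)e^{i\omega\cdot x}S(\omega)\,d\omega,\qquad\|u\|^2=\int|\tilde u|^2S\,d\omega.$$

We call $\tilde u$ the *coefficient* of $u$. With $\mathcal F$ denoting the Fourier transform, we also use the seminorm

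$$[u]^2=b^{-1}(2\pi)^{-2d}\int|\omega|^{2s}|\mathcal Fu|^2\,d\omega$$

and its bilinear form $[u,v]$. For all $\ell,\zeta>0$,

$$[u(\cdot/\ell)]=\ell^{-\nu}[u],\qquad[u]\le\|u\|\le(1+\zeta)[u]+C_\zeta\|u\|_{L^2(\mathbb R^d)}. \tag{7}$$

The mesh norm of a set $Y$ in $E$ is $\sup_{x\in E}\operatorname{dist}(x,Y\cap E)$. The following standard estimate comes from the Bramble–Hilbert lemma (Dupont & Scott, 1980) and Markov's inequality for polynomials; see also Wendland (2004, Ch. 11).

**Lemma 2.1.** *There are constants $c_0,C_0>0$, depending only on $d,\nu,b$, with the following property. Let $E$ be $\mathbb R^d$ or a cube of side at least $h/c_0$. If the zeros of $u\in\mathcal H$ have mesh norm at most $h$ in $E$, then*

$$\sup_E|u|\le C_0h^\nu[u],\qquad\|u\|_{L^2(E)}\le C_0h^s[u].$$

Let $V_d$ be the volume of the unit ball, and define

$$\Omega_n=2\pi(n/V_d)^{1/d},\qquad T(\Omega)=\int_{|\omega|>\Omega}S(\omega)\,d\omega,\qquad T_n=T(\Omega_n).$$

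Thus $T_n$ is the variance carried by frequencies above the Nyquist radius $\Omega_n$. For fixed $\beta>0$, writing $S$ as a function of $|\omega|$, we have

$$T_n\sim\frac{b\,dV_d}{2\nu}\Omega_n^{-2\nu},\qquad T(\beta\Omega_n)\sim\beta^{-2\nu}T_n,\qquad n(2\pi)^dS(\beta\Omega_n)\sim\frac{2\nu}{d}\beta^{-d-2\nu}T_n. \tag{8}$$

In particular, $T_n$ is asymptotic to a constant times $n^{-2\nu/d}$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator on $L^2(D)$.

**Lemma 2.2** (Widom, 1963)**.** *We have $\lambda_n\sim(2\pi)^dS(\Omega_n)$, and hence $\sum_{j>n}\lambda_j\sim T_n$.*

**Lemma 2.3** (Dolbeault et al., 2023, Theorem 1)**.** *There is a universal integer $c_*$ such that, for every $q\ge1$, some design $X$ with at most $c_*q$ points satisfies*

$$\|u\|_{L^2(D)}^2\le\frac2q\sum_{j>q}\lambda_j\,\|u\|^2\qquad\text{for all }u\in\mathcal H_X^0.$$

It is essential for us that $c_*$ does not depend on $d$.

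## 3 Error exponents in high dimension

We will show in Theorem 6.1 that, as $n\to\infty$,

$$-\log\pi_n^{\rm st}\sim\frac{\delta^2}{2r_n^2}, \tag{9}$$

and that, uniformly in $1\le m\le n/2$,

$$(1-o(1))\Big(\frac{m+1}{m+3}\Big)^2\frac{\delta^2}{2\sigma_{n-m}^2}\le-\log\pi_n^{(m)}\le-\log\pi_n^{\rm seq}\le(1+o(1))\frac{\delta^2}{2\sigma_{n+1}^2}. \tag{10}$$

Section 3.1 constructs the second batch behind (10). Sections 3.2 and 3.3 evaluate $\sigma_n$ and $r_n$ for large $d$, and Section 3.4 states the result. In this section, $C$ denotes constants that depend only on $\nu$.

### 3.1 Analysis of the second batch

The next lemma holds for any continuous kernel on a compact metric space. The points are generated as in kernel herding (Chen et al., 2010), and in the spirit of the "constant liar" heuristic (Ginsbourger et al., 2010). The proof adapts the perceptron argument of Novikoff (1962).

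**Lemma 3.1.** *Let $\sigma=\sigma(X)>0$, let $\mu$ be continuous on $D$, and let $t>0$ and $m\ge1$. There are points $z_1,\dots,z_m\in D$ such that every $u\in\mathcal H_X^0$ with $\|u\|\le t$ satisfies*

$$\min_{j\le m}R(\mu+u,z_j)\le\frac{m+3}{m+1}\,t\sigma.$$

**Proof:** Denote the right-hand side by $c$, and put $\rho_j=\frac{m+2-j}{m+4-j}$. Starting from $u_1=0$, let $z_j$ maximize $\mu+u_j$ on $D$, and set

$$u_{j+1}=u_j-c(1-\rho_j)\sigma^{-2}P_X(\cdot,z_j).$$

These points do not depend on $u$. Suppose that $R(\mu+u,z_j)>c$ for all $j\le m$. We show by induction that $\sigma\|u-u_j\|\le c\rho_j$. This holds for $j=1$, because $c\rho_1=t\sigma$.

Assume it for $j$, write $w=u-u_j$, and let $x^*$ maximize $\mu+u$. By the choice of $z_j$,

$$c<R(\mu+u,z_j)\le w(x^*)-w(z_j)\le c\rho_j-w(z_j).$$

Hence $w(z_j)<-c(1-\rho_j)$, and the reproducing property gives

$$\sigma^2\|u-u_{j+1}\|^2\le\sigma^2\|w\|^2+2c(1-\rho_j)w(z_j)+c^2(1-\rho_j)^2<c^2(2\rho_j-1).$$

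For $j<m$, put $i=m+2-j$. Then $2\rho_j-1=\frac{i-2}{i+2}\le\big(\frac{i-1}{i+1}\big)^2=\rho_{j+1}^2$, which completes the induction. For $j=m$ we have $2\rho_m-1=0$, so the last display is a contradiction. □

### 3.2 Analysis of the kriging error

For a rotation-invariant set $A$ of frequencies, define $G_A(x)=\int_Ae^{i\omega\cdot x}S(\omega)\,d\omega$. Note that $\|G_A\|^2=G_A(0)$.

**Lemma 3.2.** *Let $d\ge3$ and $A\subseteq\{|\omega|>\Omega\}$. Then*

$$|G_A(x)|\le G_A(0)\min\Big\{1,\frac{\sqrt d}{\Omega|x|}\Big\},\qquad G_A(x)\ge-\gamma_d\,G_A(0),$$

*where $\gamma_d$ depends only on $d$ and tends to zero as $d\to\infty$.*

**Proof:** Let $\theta$ be uniform on the unit sphere. The ratio $G_A(x)/G_A(0)$ is an average of $\mathbb E\cos(\tau\theta_1)$ over values $\tau\ge\Omega|x|$. The density of $\theta_1$ is unimodal and bounded by $\sqrt{d/(2\pi)}$, so integration by parts gives $|\mathbb E\cos(\tau\theta_1)|\le\sqrt d/\tau$. This proves the first bound.

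As $d\to\infty$, $\mathbb E\cos(\tau\sqrt d\,\theta_1)\to e^{-\tau^2/2}>0$ uniformly for bounded $\tau$. Since this expectation is always at least $-1/\tau$, the second bound follows. □

We now pass from $L^2$ to uniform estimates by splitting the spectrum, a device used in sampling recovery by, e.g., Pozharska & Ullrich (2022). In high dimension it loses nothing in the leading constant.

**Lemma 3.3.** *Let $0<\epsilon<1/10$. There is $d_0=d_0(\epsilon,\nu)$ such that, for $d\ge d_0$ and all sufficiently large $n$,*

$$(1-\epsilon)T_n\le\sigma_n^2\le(1+C\epsilon)T_n,\qquad r_n^2\le(2+C\epsilon)T_n.$$

**Proof:** For any design with $n$ points, optimality of the Karhunen–Loève expansion gives $\sigma(X)^2\ge\int_DP_X(x,x)\,dx\ge\sum_{j>n}\lambda_j$. The lower bound follows from Lemma 2.2.

For the upper bounds, take the design of Lemma 2.3 with $q=\lfloor n/(2c_*)\rfloor$. Add a regular grid of at most $n/2$ points covering the layer of points of $D$ within distance $\rho$ of $\partial D$. Its spacing is of order $(\rho/n)^{1/d}$. Call the union $X$, and let $u\in\mathcal H_X^0$ with $\|u\|\le1$. By Lemma 2.1, we can fix $\rho>0$, independently of $n$, so that $|u|\le\epsilon\sqrt{T_n}$ on the layer.

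Take a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1-2\epsilon]$ and to 0 on $[1-\epsilon,\infty)$. Define $W_n$ by $\mathcal FW_n(\omega)=\chi(|\omega|/\Omega_n)$, and write $u=u*W_n+v$. We have $\|W_n\|_{L^2}^2\le(1-\epsilon)^dn$. The $L^2$ norm of $W_n$ outside the ball of radius $\rho$ decays faster than any power of $n$. Hence, for $x\in D$ outside the layer,

$$|u*W_n(x)|\le\Big((1-\epsilon)^d\,\frac{2n}{q}\sum_{j>q}\lambda_j\Big)^{1/2}+o(\sqrt{T_n}).$$

The expression in parentheses is asymptotic to $2(2c_*)^{1+2\nu/d}(1-\epsilon)^dT_n$. Thus $|u*W_n(x)|\le\epsilon\sqrt{T_n}$ for $d\ge d_0$ and large $n$.

The function $v$ has norm at most 1, and its coefficient is supported in $A=\{|\omega|>(1-2\epsilon)\Omega_n\}$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$v(x)^2\le G_A(0),\qquad(v(x)-v(y))^2\le2G_A(0)-2G_A(x-y)\le2(1+\gamma_d)G_A(0).$$

By (8), $G_A(0)\le(1+C\epsilon)T_n$. We may also assume $\gamma_d\le\epsilon$. Combining these estimates, for all $x,y\in D$ we have $|u(x)|\le(1+C\epsilon)\sqrt{T_n}$ and $u(x)-u(y)\le(\sqrt2+C\epsilon)\sqrt{T_n}$. Now apply (5). □

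### 3.3 Lower bound for static designs

To show that $r_n^2$ is close to $2T_n$, we will plant two broad peaks of small norm, which force the reported point into one of two balls. The design must then be uninformative at *every* point of these balls.

Fix $0<\epsilon<1/10$. Choose $L\ge2$ with $L^{-2\nu}\le\epsilon$, and define $\beta\in(0,1)$ by $\epsilon\beta^{-\nu}=5$. Put

$$\ell=\frac{2\sqrt d}{\beta\Omega_n},\qquad A=\{(1+\epsilon)\Omega_n<|\omega|\le L\Omega_n\},\qquad g_y=G_A(\cdot-y).$$

By (8), $(1-C\epsilon)T_n\le G_A(0)\le T_n$ for large $n$.

Let $\mathcal H^+$ be the subspace of functions whose coefficients are supported in $\{|\omega|>\Omega_n\}$. Given a design $X$ with at most $n$ points, let $\Pi$ be the orthogonal projection, within $\mathcal H^+$, onto the span of the representers of evaluation at the points of $X$. For $g\in\mathcal H^+$,

$$g-\Pi g\in\mathcal H_X^0,\qquad\|g-\Pi g\|\le\|g\|,\qquad\sup|\Pi g|\le\sqrt{T_n}\,\|\Pi g\|. \tag{11}$$

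Averaging over translations, as in the density theorem of Landau (1967), shows that $\|\Pi g_y\|/\sqrt{T_n}$ is exponentially small in $d$ for most $y$. We extend this to a whole ball by observing that the corresponding translates nearly lie in a space whose dimension is only polynomial in $d$.

**Lemma 3.4.** *There is $d_0=d_0(\epsilon,\nu)$ such that the following holds for $d\ge d_0$ and all sufficiently large $n$. For every design with at most $n$ points, there are $y_1,y_2\in D$ with $|y_1-y_2|\ge1/3$ and*

$$\|\Pi g_z\|\le2\epsilon\sqrt{T_n}\qquad\text{whenever }|z-y_1|\le\ell\text{ or }|z-y_2|\le\ell.$$

**Proof:** Let $M=2L/\beta$, so that $\ell|\omega|\le M\sqrt d$ on $A$. Choose an integer $J$ with $(2M^2)^J/J!\le\epsilon^2$. Neither $M$ nor $J$ depends on $d$.

For a multi-index $\alpha$, let $g_y^\alpha$ have coefficient $(-i\omega)^\alpha e^{-i\omega\cdot y}1_A(\omega)$. For $|h|\le\ell$, expand $e^{-i\omega\cdot h}$ to order $J-1$. The remainder is at most $|\omega\cdot h|^J/J!$, and $\mathbb E\,\theta_1^{2J}\le2^JJ!/d^J$ for $\theta$ uniform on the sphere. By rotation invariance,

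$$\Big\|g_{y+h}-\sum_{|\alpha|<J}\frac{h^\alpha}{\alpha!}g_y^\alpha\Big\|^2\le\frac{(2M^2)^J}{J!}\,G_A(0)\le\epsilon^2T_n.$$

Therefore

$$\|\Pi g_{y+h}\|\le F(y)+\epsilon\sqrt{T_n},\qquad F(y)=\sum_{|\alpha|<J}\ell^{|\alpha|}\|\Pi g_y^\alpha\|. \tag{12}$$

For any unit vector $e\in\mathcal H$, Plancherel's theorem gives

$$\int_{\mathbb R^d}\langle g_y^\alpha,e\rangle^2\,dy=(2\pi)^d\int_A|\omega^\alpha|^2|\tilde e|^2S^2\,d\omega\le(2\pi)^d(L\Omega_n)^{2|\alpha|}S\big((1+\epsilon)\Omega_n\big).$$

Sum this over an orthonormal basis of the range of $\Pi$, which has at most $n$ elements. There are at most $(d+1)^J$ multi-indices in (12). By the triangle inequality and (8), for large $n$,

$$\int F^2\,dy\le(d+1)^{2J}(M^2d)^J\cdot\frac{3\nu}{d}(1+\epsilon)^{-d}\,T_n.$$

For $d\ge d_0$ this is at most $\epsilon^2T_n/4$. The slabs $\{x\in D:x_1\le1/3\}$ and $\{x\in D:x_1\ge2/3\}$ have volume $1/3$, so each contains a point where $F\le\epsilon\sqrt{T_n}$. These are the required points. □

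**Lemma 3.5.** *For $d\ge d_0(\epsilon,\nu)$ and all sufficiently large $n$, we have $r_n\ge(\sqrt2-C\epsilon)\sqrt{T_n}$.*

**Proof:** Fix a design $X$ with at most $n$ points, and take $y_1,y_2$ from Lemma 3.4. All $o(\cdot)$ terms below are uniform in $X$ and $z$. With $B=\{|\omega|>\beta\Omega_n\}$, define

$$\phi=\epsilon\,G_B/\|G_B\|,\qquad\psi=\phi(\cdot-y_1)+\phi(\cdot-y_2).$$

Then $\|\psi\|\le2\epsilon$, and $\phi(0)\sim5\sqrt{T_n}$ by (8). By Lemma 3.2, we have $\phi\le\phi(0)$ everywhere, $\phi(x)\le\phi(0)/2$ for $|x|\ge\ell$, and $\phi(x)=o(\sqrt{T_n})$ for $|x|\ge1/6$.

Let $z\in D$. By symmetry we may assume $|z-y_2|\ge1/6$, so that

$$\psi(y_2)-\psi(z)=\phi(0)-\phi(z-y_1)+o(\sqrt{T_n}). \tag{13}$$

If $|z-y_1|>\ell$, then (13) already gives $R(\psi,z)\ge2\sqrt{T_n}$ for large $n$.

If $|z-y_1|\le\ell$, put $g=g_{y_2}-g_z$ and $w=g-\Pi g$. By Lemma 3.2,

$$\|g\|^2=g(y_2)-g(z)=2G_A(0)-2G_A(y_2-z)=2G_A(0)+o(T_n).$$

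By Lemma 3.4 and (11), $\sup|\Pi g|\le4\epsilon T_n$. Hence $w$ vanishes on $X$ and satisfies

$$\|w\|^2\le(2+o(1))T_n,\qquad w(y_2)-w(z)\ge(2-C\epsilon)T_n.$$

The function $u=\psi+(1-3\epsilon)w/\sqrt{2T_n}$ agrees with $\psi$ on $X$ and has norm at most 1 for large $n$. Since the right-hand side of (13) is at least $-o(\sqrt{T_n})$,

$$R(u,z)\ge u(y_2)-u(z)\ge(\sqrt2-C\epsilon)\sqrt{T_n}.$$

Thus the single function $\psi$ gives the required lower bound in the definition of $r(X)$. □

### 3.4 Main large deviations law

We substitute Lemmas 3.3 and 3.5 into (9)–(10), and use $T_{n+o(n)}\sim T_n$. For the sequential exponent we take $m=\lfloor\sqrt n\rfloor$. This gives our main result, which implies (3).

**Theorem 3.1.** *Fix $\nu>0$ and $\epsilon>0$. There is $d_0$ such that, for every $d\ge d_0$, every Matérn process of smoothness $\nu$ on $[0,1]^d$, every $\delta>0$ and all sufficiently large $n$,*

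$$(1-\epsilon)\frac{\delta^2}{2T_n}\le-\log\pi_n^{\rm seq}\le(1+\epsilon)\frac{\delta^2}{2T_n},\qquad(1-\epsilon)\frac{\delta^2}{4T_n}\le-\log\pi_n^{\rm st}\le(1+\epsilon)\frac{\delta^2}{4T_n}.$$

*Moreover, for each fixed $m$ and all sufficiently large $n$,*

$$-\log\pi_n^{(m)}\ge(1-\epsilon)\Big(\frac{m+1}{m+3}\Big)^2\frac{\delta^2}{2T_n}.$$

## 4 Fixed dimension and the exceptional case

We now fix $d$ and $\nu$, and allow constants to depend on the kernel. Section 4.1 establishes the regularity of $\sigma_n$ needed to compare (9) with (10). Section 4.2 treats $s\le1$, which is equivalent to $d=1$ and $\nu\le1/2$. Section 4.3 treats $s>1$.

### 4.1 Regularity of the optimal kriging variance

We use a tiling argument of the kind familiar from quantization (Graf & Luschgy, 2000). Let $N(L)$ be the smallest size of a set $Y$ such that $\sup|U|\le[U]$ for all $U\in\mathcal H$ that vanish on $Y$ and outside $(0,L)^d$.

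Lemma 2.1 gives $N(L)\le CL^d$ for $L\ge1$. Dilating a bump function shows that $N(L)\ge1$ for large $L$. Restricting to disjoint subcubes gives $N(L)\ge\lfloor L/L'\rfloor^dN(L')$. Consequently,

$$\kappa=\lim_{L\to\infty}N(L)/L^d=\sup_{L>0}N(L)/L^d\in(0,\infty).$$

Given $L$ and $\ell$, a *block* is an open cube of the lattice $L\ell\,\mathbb Z^d$ that is contained in $D$.

**Lemma 4.1.** *As $n\to\infty$, $\sigma_n\sim(\kappa/n)^{\nu/d}$.*

**Proof:** *Lower bound.* Fix a small $\zeta>0$. Choose $L$ with $N(L)\ge(1-\zeta)\kappa L^d$, and define $\ell$ by $n=(1-2\zeta)\kappa\ell^{-d}$. Given a design $X$ with at most $n$ points, call a block *deficient* if it contains fewer than $N(L)$ of them. The other blocks have total volume at most $(L\ell)^dn/N(L)\le1-\zeta$. So the deficient blocks have total volume at least $\zeta-o(1)$.

Each deficient block contains a point $y$ and carries a function

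$$u=U((\cdot-y)/\ell)\in\mathcal H_X^0,\qquad U(0)=\sup|U|=1,\qquad[U]\le1, \tag{14}$$

which vanishes outside the block. By (7), $\|u\|\le(1+o(1))\ell^{-\nu}$. Hence $\sigma_n\ge(1-o(1))\ell^\nu$, and we let $\zeta\to0$.

*Upper bound.* Take a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$ and $\mathcal F\chi\ge0$. It is an average of characters $e^{i\xi\cdot y}$, so $|\chi|\le1$. Write $\chi_\rho=\chi((\cdot-x)/\rho)$. Minkowski's inequality and the bound $|\omega+\xi|^s\le(1+\zeta)|\omega|^s+C_\zeta|\xi|^s$ give

$$[\chi_\rho u]\le(1+\zeta)[u]+C_\zeta\rho^{-s}\|u\|_{L^2(\mathbb R^d)}. \tag{15}$$

For small $\ell$, and constants $\rho>0$ and $L>L_0\ge1$ chosen below, let $X$ be the union of three sets.

1. A grid in $D$ with at most $\zeta\ell^{-d}$ points. By Lemma 2.1, it forces $\|u\|_{L^2(D)}\le C_\zeta'\ell^s[u]$ for $u\in\mathcal H_X^0$.
2. A scaled copy, in each block, of a set attaining $N(L)$. These have at most $\kappa\ell^{-d}$ points in total.
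3. A fine grid that forces $|u(x)|\le\ell^\nu[u]$ for all $x\in D$ within $\rho$ of $\partial D$ or within $L_0\ell$ of the boundary of a block. By Lemma 2.1, $C(\rho+L_0/L)\ell^{-d}$ points suffice.

Let $u\in\mathcal H_X^0$ with $\|u\|\le1$. Projecting $u$ onto the closed span $\mathcal H_D$ of $\{k(\cdot,y):y\in D\}$ does not change its values on $D$, so we may assume $u\in\mathcal H_D$.

The unit ball of $\mathcal H_D$ is compact in $L^2(\mathbb R^d)$. Indeed, its elements are convolutions of the kernel with distributions that are supported in $D$ and bounded in $H^{-s}$, and these are relatively compact in $H^{-2s}$ by Rellich's theorem. The only element of $\mathcal H_D$ that vanishes on $D$ is zero. Hence the bound in item 1 implies $\|u\|_{L^2(\mathbb R^d)}=o(1)$ as $\ell\to0$, uniformly in $u$.

Now take $x\in D$ not covered by item 3, and put $v=\chi_{L_0\ell}\chi_\rho u$. Since $\chi_\rho$ is supported in $D$, two applications of (15) give

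$$[v]\le(1+\zeta)^2+o(1)+C_\zeta C_\zeta'L_0^{-s}.$$

The function $v$ vanishes on $X$ and outside one block, so $|u(x)|=|v(x)|\le\ell^\nu[v]$ by item 2. Choose $L_0$ large, and then $L$ large and $\rho$ small. For small $\ell$, we obtain $|X|\le(\kappa+2\zeta)\ell^{-d}$ and $\sigma(X)\le(1+4\zeta)\ell^\nu$. Letting $\zeta\to0$ completes the proof. □

### 4.2 Rough processes on the line

**Lemma 4.2.** *If $d=1$ and $\nu\le1/2$, then $r_n\le(1+o(1))\sigma_n$.*

**Proof:** Here $s\le1$, and $\|u\|^2$ is a Dirichlet form, so $\|\,|u|\,\|\le\|u\|$. For $s=1$ this is classical. For $s<1$ it follows from the subordination formula $(a^2+\omega^2)^s=a^{2s}+\int(1-\cos\omega y)\,j(y)\,dy$, in which $j\ge0$.

The kriging weight of a design point is the unique element of minimal norm that equals 1 at that point and 0 at the others. It therefore equals its absolute value, so all weights are nonnegative.

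Let $e\in\mathcal H_D$ equal 1 on $D$. For $\|u\|\le1$ and $x\in D$, writing $M=\max_Xu$, we have

$$u(x)\le\hat u_X(x)+\sigma(X)\le M\hat e_X(x)+\sigma(X)\le M+\sigma(X)\big(1+|M|\,\|e-\hat e_X\|\big).$$

Here $|M|\le k(x,x)^{1/2}$. Each $k(\cdot,y)$ with $y\in D$ is within distance $\sigma(X)$ of $\mathcal H_X$, so $\|e-\hat e_X\|\to0$ as $\sigma(X)\to0$. Reporting the best design point thus gives $r(X)\le(1+o(1))\sigma(X)$. □

### 4.3 Strict inequality in all other cases

For $s>1$, we show that any spike hidden between the design points can be made cheaper, if necessary by lowering the nearby observations. The idea behind the proof is that a positive operator cannot reproduce quadratics (Korovkin, 1960).

**Lemma 4.3.** *Let $s>1$. There are constants $c\in(0,1/4]$ and $L_1<\infty$ with the following property. For every $U\in\mathcal H$ with $U(0)=1$ and $[U]\le1$, there are $V,\Psi\in\mathcal H$ such that*

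- *$V$ vanishes wherever $U$ does;*
- *$\Psi$ is nonnegative and supported in $\{|y|\le L_1\}$;*
- *$V-\Psi$ takes the value 1 at some point;*
- *$[V-\Psi]^2\le1-2c$ and $[\Psi]^2\le c$.*

**Proof:** Suppose not. For each $j\ge4$, let $U_j$ be a counterexample for $c=1/j$ and $L_1=j$.

By (7), a ball of some fixed radius $M$ supports a bump $V$ of height 1 with $[V]^2\le1/2$. Every such ball must contain a zero of $U_j$, since otherwise we could use this bump with $\Psi=0$. By Lemma 2.1,

$$\|W\|_{L^2}\le C[W]\quad\text{for every }W\in\mathcal H\text{ that vanishes wherever }U_j\text{ does}. \tag{16}$$

In particular, $U_j$ is bounded in $H^s$. Along a subsequence it converges weakly to some $U$, and $U(0)=1$.

*Step 1: a sign condition.* We claim that

$$[U,\Psi]\le0\quad\text{for all }\Psi\in C_c^\infty\text{ with }\Psi\ge0\text{ and }\Psi(0)=0. \tag{17}$$

Otherwise, $[U_j,\Psi]\ge\gamma[\Psi]$ for some $\gamma>0$ and all large $j$. Let $\Psi_j$ be the positive multiple of $\Psi$ with $[\Psi_j]^2=1/j$. For large $j$,

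$$[U_j-\Psi_j]^2\le1-2\gamma j^{-1/2}+1/j\le1-2/j,$$

contrary to the choice of $U_j$.

*Step 2: decay.* Fix $\xi$ with $|\xi|\le1$, and put $W_j=(1-\cos\xi\cdot y)U_j$. These functions are bounded in $H^s$, and they vanish at the origin and wherever $U_j$ does. We must have $[U_j,W_j]\to0$. Otherwise $V=U_j\pm\gamma W_j$, for a small fixed $\gamma$, would have seminorm bounded away from 1 from above along a subsequence, and we could take $\Psi=0$.

Expanding the square, we obtain

$$[(e^{i\xi\cdot y}-1)U_j]^2=[e^{i\xi\cdot y}U_j]^2-[U_j]^2+o(1).$$

Since $|\mathcal FU_j|^2$ is even, the difference on the right is a constant multiple of

$$\int\big(|\omega+\xi|^{2s}+|\omega-\xi|^{2s}-2|\omega|^{2s}\big)|\mathcal FU_j|^2\,d\omega.$$

Because $s>1$, the factor in parentheses is at most $C|\xi|^2(1+|\omega|)^{2s-2}$. Apply (16) to the real and imaginary parts of $(e^{i\xi\cdot y}-1)U_j$ and pass to the weak limit. This gives $\|(e^{i\xi\cdot y}-1)U\|_{L^2}\le C|\xi|$. Letting $\xi\to0$ along each axis, Fatou's lemma shows that $|y|U\in L^2$.

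*Step 3: testing against quadratics.* Take $\chi\in C_c^\infty$, nonnegative and equal to 1 near the origin, and put $\Psi_L(y)=|y|^2\chi(y/L)$. The function $Q=(-\Delta)^s\Psi_1$ lies in $L^2\cap L^\infty$. For $0<\gamma<\min\{1,d/2\}$,

$$|[U,\Psi_L]|=CL^{2-2s}\Big|\int U(y)Q(y/L)\,dy\Big|\le CL^{2-2s+d/2-\gamma}\,\big\||y|^\gamma U\big\|_{L^2}\big\||y|^{-\gamma}Q\big\|_{L^2}.$$

Both norms are finite. Since $2s>\max\{2,d\}$, the exponent of $L$ is negative when $\gamma$ is close to its upper limit. Hence $[U,\Psi_L]\to0$ as $L\to\infty$.

Let $\varphi\in C_c^\infty$ satisfy $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For some constant $K$, both functions $K\Psi_L\pm\varphi$ are admissible in (17) for all large $L$. It follows that $[U,\varphi]=0$.

Thus $(-\Delta)^sU$ is a combination of the Dirac mass at the origin and its first derivatives, so $\mathcal FU$ is an affine function divided by $|\omega|^{2s}$. Since $4s-2>d$, such a function is square integrable near the origin only if it is zero. This contradicts $U(0)=1$. □

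**Lemma 4.4.** *If $s>1$, then $\liminf_{n\to\infty}r_n^2/\sigma_n^2\ge1/(1-c)$, with $c$ as in Lemma 4.3.*

**Proof:** Take $\zeta,L,\ell$ as in the lower bound of Lemma 4.1, and let $X$ have at most $n$ points. The deficient blocks have volume at least $\zeta-o(1)$. So two of them, $Q_1$ and $Q_2$, are separated by a distance bounded below independently of $n$ and $X$.

In each block, apply Lemma 4.3 to the function $U$ of (14), and scale the result back to obtain $v_i$ and $\psi_i$. Define

$$F_i=v_i-\psi_1-\psi_2,\qquad i=1,2.$$

These two functions agree on $X$. For large $n$, $F_i$ takes the value 1 in $Q_i$ and is nonpositive outside $Q_i$. Any reported point lies outside one of the two blocks, so $r(X)\ge1/\max_i\|F_i\|$.

After dilation by $1/\ell$, the functions $v_1-\psi_1$ and $\psi_2$ have seminorms at most 1 and supports of bounded diameter. By Lemma 2.1 they are uniformly bounded. The distance between their supports tends to infinity, and the kernel of $(-\Delta)^s$ is $O(|y|^{-d-2s})$ away from the origin. Hence their cross term tends to zero, and

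$$\ell^{2\nu}[F_1]^2\le(1-2c)+c+o(1).$$

The same bound holds for $F_2$, and both functions tend to zero in $L^2$. By (7), $r_n^2\ge\ell^{2\nu}/(1-c+o(1))$. Since $c$ does not depend on $\zeta$, we may let $\zeta\to0$ and apply Lemma 4.1. □

Combining Lemmas 4.1, 4.2 and 4.4 with (6), (9) and (10), we obtain (2).

**Theorem 4.1.** *For every Matérn process on $[0,1]^d$ and every $\delta>0$,*

$$-\log\pi_n^{\rm seq}\sim-\log\pi_n^{(\lfloor\sqrt n\rfloor)}\sim\frac{\delta^2}{2}\Big(\frac n\kappa\Big)^{2\nu/d}.$$

*If $d=1$ and $\nu\le1/2$, then $\Gamma_n\to1$. In all other cases, $1<\liminf\Gamma_n\le\limsup\Gamma_n\le4$.*

## 5 Applications: sampling budgets and worst-case error

Sections 5.1 and 5.2 express our results in terms of the number of evaluations. Section 5.3 gives two complements.

### 5.1 Budgets for high-confidence selection

Let $N^{\rm st}(\eta)$, $N^{\rm seq}(\eta)$ and $N^{(m)}(\eta)$ be the smallest $n$ for which $\pi_n^{\rm st}$, $\pi_n^{\rm seq}$ and $\pi_n^{(m)}$, respectively, are at most $\eta$.

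**Theorem 5.1.** *Consider a Matérn process on $[0,1]^d$ and a fixed $\delta>0$. All limits inferior and superior below are taken as $\eta\to0$.*

*(a) If $d=1$ and $\nu\le1/2$, then $N^{\rm st}/N^{\rm seq}\to1$. Otherwise, $\liminf N^{\rm st}/N^{\rm seq}>1$.*

*(b) For fixed $\nu$, both $\liminf N^{\rm st}/N^{\rm seq}$ and $\limsup N^{\rm st}/N^{\rm seq}$ equal $2^{(1+o(1))d/(2\nu)}$ as $d\to\infty$.*

*(c) For fixed $\nu$ and $m$, as $d\to\infty$,*

$$\liminf\frac{N^{\rm st}}{N^{(m)}}\ge\Big(\sqrt2\,\frac{m+1}{m+3}-o(1)\Big)^{d/\nu}.$$

*This grows exponentially in $d$ for every $m\ge4$.*

**Proof:** Suppose that a positive sequence satisfies $c_1n^{2\nu/d}\le-\log\pi_n\le c_2n^{2\nu/d}$ for large $n$. For small $\eta$, the first $n$ with $\pi_n\le\eta$ then lies between

$$\big(c_2^{-1}\log(1/\eta)\big)^{d/(2\nu)}\quad\text{and}\quad\big(c_1^{-1}\log(1/\eta)\big)^{d/(2\nu)}+1.$$

Apply this with the constants given by Theorem 4.1 for (a), and by Theorem 3.1 and (8) for (b) and (c). Finally, $5\sqrt2/7>1$. □

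### 5.2 Worst-case optimization

Now let the objective be an unknown element $u$ of the unit ball of $\mathcal H$, and measure a deterministic procedure by its largest error $R(u,z)$ over this ball. Let $e_n^{\rm st}$, $e_n^{\rm seq}$ and $e_n^{(m)}$ be the optimal errors in the three classes.

**Theorem 5.2.** *For any continuous kernel on a compact metric space, and $1\le m<n$,*

$$e_n^{\rm st}=r_n,\qquad\sigma_{n+1}\le e_n^{\rm seq}\le e_n^{(m)}\le\frac{m+3}{m+1}\,\sigma_{n-m}.$$

*For Matérn kernels on $[0,1]^d$, statements (a)–(c) of Theorem 5.1 also hold when the budgets are those needed for worst-case error at most $\eta$.*

**Proof:** The identity is the definition of $r_n$. For the lower bound, run a sequential procedure on the zero function, obtaining a design $X$ and a reported point $z$. It behaves identically on every function that vanishes on $X\cup\{z\}$, so its error is at least $\sigma_{n+1}$. For the upper bound, apply Lemma 3.1 with $\mu=\hat u_X$ and $t=1$ to the residual $u-\hat u_X$.

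The statements about budgets follow from Lemmas 3.3, 3.5, 4.1, 4.2 and 4.4, by the inversion used for Theorem 5.1. □

### 5.3 Two complements

*General linear measurements.* In Section 3.3, we used the design only through the span of $n$ representers in $\mathcal H^+$. Lemma 3.5 therefore holds for any $n$ bounded linear functionals chosen in advance. In the worst-case setting, two batches of function values thus retain their exponential advantage over static designs that may use arbitrary measurements of this kind.

*The classical factor 2.* For general kernels, the factor 2 between static and sequential errors cannot be reduced. Let $\theta_1,\dots,\theta_K$ be distinct unit vectors in the plane, and let the domain consist of two points $p_1,p_2$ and $K$ pairs $(i,\pm)$. Consider the functions

$$u(p_j)=\xi_j,\qquad u(i,\pm)=M\,\xi\cdot\theta_i\pm\tau_i,\qquad\|u\|^2=|\xi|^2+|\tau|^2.$$

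Since $\sigma(\{p_1,p_2\})=1$, Theorem 5.2 gives $e_n^{\rm seq}\le\frac{n+1}{n-1}$ for $n\ge3$. A static design with fewer than $K$ points omits some pair $i$. It cannot distinguish the two functions with $\xi=\epsilon\theta_i$, $\tau_i=\pm\sqrt{1-\epsilon^2}$ and all other $\tau_j$ zero. For large $M$, its error is therefore at least $2\sqrt{1-\epsilon^2}$.

## 6 General large deviations law

We use two inequalities for a Gaussian element $Z$ of $C(D)$, whose Cameron–Martin space has unit ball $\mathcal B$. Let $\Phi$ be the standard normal distribution function, and let $E$ be a closed set with $P(Z\in E)\ge\Phi(q)$. For $t\ge0$ and $u$ in the Cameron–Martin space,

$$P(Z\notin E+t\mathcal B)\le\Phi(-q-t),\qquad P(Z\in E+u)\ge\Phi(q-\|u\|). \tag{18}$$

The first is the isoperimetric inequality (Borell, 1975). The second is the shift inequality (Kuelbs & Li, 1998).

**Theorem 6.1.** *Let $f$ be a centered Gaussian process with continuous paths on a compact metric space, and suppose that $\sigma_n>0$ for all $n$. Then (9) and (10) hold for every $\delta>0$.*

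**Proof:** The covariance is continuous, so $\sigma_n\to0$. By (6), $r_n$ is positive and tends to zero as well.

Fix $0<\epsilon<\delta/4$, and let $E=\{\sup_D|u|\le\epsilon\}$. Then $p=P(f\in E)>0$. By Anderson's inequality, each of the independent processes $\hat f_X$ and $f-\hat f_X$ lies in $E$ with probability at least $p$, for any $X$ (see Bogachev, 1998, for both facts). Put $q=\Phi^{-1}(p^2/2)$. Since $q$ does not depend on $n$, we have $\log\Phi(\pm q-t)\sim-t^2/2$ as $t\to\infty$. The theorem follows from the four bounds below by letting $n\to\infty$ and then $\epsilon\to0$.

*Lower bound on $\pi_n^{\rm seq}$.* For any procedure, the final posterior probability of $E$ has mean $p$. It is therefore at least $p/2$ with probability at least $p/2$. Fix a history on which this happens, with design $X$ and reported point $z$.

Some $u$ of norm 1 vanishes on $X\cup\{z\}$ and has $\max_Du\ge\sigma_{n+1}$. With $t=(\delta+3\epsilon)/\sigma_{n+1}$, every function in $E+tu$ leads to false selection. Applying (18) to the posterior gives $\pi_n^{\rm seq}\ge\frac p2\Phi(q-t)$.

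*Upper bound on $\pi_n^{(m)}$.* Take $n-m$ points with $\sigma(X)\le(1+\epsilon)\sigma_{n-m}$, and define $t$ by $\frac{m+3}{m+1}t\sigma(X)=\delta-2\epsilon$. Choose the second batch by Lemma 3.1 with $\mu=\hat f_X$.

By (18), except with probability $\Phi(-q-t)$, the residual is uniformly within $\epsilon$ of some $u\in\mathcal H_X^0$ with $\|u\|\le t$. In that case $\min_jR(f,z_j)\le\delta$. Hence $\pi_n^{(m)}\le\Phi(-q-t)$.

*Lower bound on $\pi_n^{\rm st}$.* Let $X$ have at most $n$ points, and put $t=(\delta+5\epsilon)/r_n$. Since $r(X)\ge r_n$, there is $\psi\in\mathcal H_X$ such that, for each $z$, some $u_z\in\mathcal H_X^0$ satisfies

$$\|\psi\|^2+\|u_z\|^2\le1,\qquad tR(\psi+u_z,z)>\delta+4\epsilon.$$

Selection fails if $\hat f_X\in E+t\psi$ and $f-\hat f_X\in E+tu_z$, where $z$ is the reported point. The residual is independent of the data, so (18) bounds the probability of failure below by

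$$\Phi\big(q-t\|\psi\|\big)\,\Phi\Big(q-t\sqrt{1-\|\psi\|^2}\Big)\ge\exp\big(-t^2/2-O(t)\big),$$

uniformly in $X$.

*Upper bound on $\pi_n^{\rm st}$.* Take $X$ with $r(X)\le(1+\epsilon)r_n$, and put $t=(\delta-4\epsilon)/r(X)$. Let $\psi$ be the element of least norm in $\mathcal H_X\cap(\hat f_X+E)$. If $\|\psi\|\le t$, report a point $z$ that attains the minimum in the definition of $r(X)$ for $\psi/t$. Otherwise, report any fixed point. These choices can be made measurably.

The set $E'=\{\varphi:\hat\varphi_X\in E,\ \varphi-\hat\varphi_X\in E\}$ has probability at least $p^2$. By (18), except with probability $\Phi(-q-t)$, we can write $f=\varphi+v$ with $\varphi\in E'$ and $\|v\|\le t$.

In that case $\hat v_X\in\hat f_X+E$, so $\|\psi\|\le\|\hat v_X\|$. The function $u=\psi+v-\hat v_X$ therefore has norm at most $t$. It agrees with $\psi$ on $X$ and is uniformly within $2\epsilon$ of $f$. It follows that $R(f,z)\le tr(X)+4\epsilon=\delta$, and so $\pi_n^{\rm st}\le\Phi(-q-t)$. □

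The theorem is unchanged if $f$ has a known mean in the uniform closure of $\mathcal H$. For Matérn kernels this includes every continuous mean. Indeed, such a mean is the sum of some $\mu\in\mathcal H$ and a known function bounded by $\epsilon$. The latter changes $R$ by at most $2\epsilon$. By (18), the former changes $\Phi^{-1}$ of each error probability by at most $\|\mu\|$, since the shift inequality holds for all Borel sets.

## 7 Conclusion

We have characterized the optimal exponents of false selection for static and sequential sampling of a noise-free Gaussian process. For Matérn processes, sequential sampling is strictly better unless $d=1$ and $\nu\le1/2$. In high dimension it doubles the exponent, which divides the required budget by a factor exponential in $d$. The whole gain comes from checking a small batch of candidates before reporting one of them.

Our results assume known parameters and exact observations, and they let $n\to\infty$ before $d\to\infty$. We have not estimated the budget at which the asymptotic regime begins. Outside the exceptional case, we also have not shown that $\Gamma_n$ converges for fixed $d$ and $\nu$. Identifying its limit, even for $d=1$ and $\nu=3/2$, remains open.
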